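# Data Source Selection in Federated Learning: Sharp Thresholds for Submodularity under Quadratic and Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy selection of data sources in federated learning is justified when the reduction in error is monotone and submodular. Zhang et al. proved this property for the squared loss on equally sized isotropic Gaussian sources with a common mean and variance ratio at most $3/2$. We determine how far it extends when independent local models are averaged and the initial model has at least twice the error of each local model. For quadratic losses, we allow arbitrary distributions, training algorithms and sample sizes, and prove the property whenever $2v_++n\zeta^2\le 3v_-$. Here $v_\pm$ bound the per-sample variances of the local models, $\zeta$ bounds their biases, and $n$ counts all samples. This region cannot be enlarged. For Gaussian local models with a common mean, we treat the test error under all convex losses at once. The largest admissible covariance ratio is exactly $2\sqrt3-2$ for proportional covariances, and $1+(36\pi/d)^{1/4}+O(d^{-1/2})$ for general covariances in dimension $d$. In the unbiased quadratic case and the proportional Gaussian case, we also find an optimal subset in polynomial time from the sample sizes and variances.

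**Keywords:** Federated learning · Data source selection · Submodularity · Convex loss

## 1 Introduction

In federated learning, a server averages models that data owners train on their own data [7]. Communication and recruitment are costly, so the server must choose which owners take part. If the value of a set of sources is monotone and submodular, greedy selection attains a $1-1/e$ fraction of the optimum [8]. It therefore matters when the error of the averaged model has this structure.

Earlier work follows three lines. The first optimizes a surrogate that is submodular by design, such as the coverage of client gradients [1,4]. The second bounds or assumes a weak form of submodularity and obtains ratios that depend on its parameters [3,14]. The third studies exact submodularity of the error itself. Its main result, and the closest to ours, is Theorem 1 of Zhang et al. [15], which builds on the Gaussian example of Yagli et al. [13]. It assumes the squared loss, local sample means, equal sample sizes, and data $\mathcal N(\nu,\sigma_i^2I_d)$ with $\sigma_i^2\le\frac32\sigma_j^2$ for all $i,j$. We know of no earlier work that weakens these hypotheses or shows that any of them is needed.

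In this paper, we locate the boundary of submodularity for averages of independent local models. As in the abstract, the initial model is assumed to have at least twice the error of each local model. Our contributions are the following.

- For quadratic losses, we remove the assumptions of Gaussian data, sample means and equal sizes, and we allow different means. We find the exact region of variance and bias bounds that guarantees submodularity (Theorem 1). Its zero-bias slice contains the result of [15].
- For Gaussian local models with a common mean, we replace the squared loss by an arbitrary convex test loss (Theorem 2). With proportional covariances, as in [15], the exact threshold is $2\sqrt3-2\approx1.464$. With general covariances, no dimension-free ratio above $1$ works, and the threshold is $1+(36\pi/d)^{1/4}+O(d^{-1/2})$. The main tool is a Gaussian inequality for Hessians of convex functions (Lemma 2).
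- We improve the ratio $1-1/e$ in these settings when at least three sources may be selected and the sample sizes and variances are known (Theorem 3). In the model of [15] we obtain an exact optimum, for any sample sizes, variances and convex loss.

## 2 Problem Statement

### 2.1 Data Source Selection in Federated Learning

The federation is $\mathcal F=\{1,\dots,N\}$. Source $i$ has $n_i\ge1$ samples and produces a random local model $\omega_i\in\mathbb R^d$. The local models are independent. This describes one-shot averaging, or one round of FedAvg on fresh data given the current global model. For nonempty $F\subseteq\mathcal F$, put
$$n_F=\sum_{i\in F}n_i,\qquad n=n_{\mathcal F},\qquad \omega_F=\sum_{i\in F}\frac{n_i}{n_F}\,\omega_i .$$
Let $L$ be the population loss and let $\nu$ be a reference parameter, specified in each setting below. The error and the value of $F$ are
$$R(F)=\mathbb E L(\omega_F)-L(\nu),\qquad g(F)=R(\emptyset)-R(F),\tag{1}$$
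where $R(\emptyset)$ is the error of the initial model. We assume that all errors are finite. They are nonnegative in every setting we study.

**Definition 1.** *Given $1\le c\le N$, the static selection problem is to maximize $g(F)$ subject to $|F|\le c$. Given available sets $\mathcal F_1,\dots,\mathcal F_T$, the dynamic problem is to maximize $\sum_r g(F_r)$ subject to $F_r\subseteq\mathcal F_r$ and $|F_r|\le c$.*

For distinct $i,j\notin F$, write
$$\Delta(F;i,j)=R(F+i+j)-R(F+i)-R(F+j)+R(F).$$
The function $g$ is monotone if $R(F+i)\le R(F)$ always holds, and submodular if $\Delta(F;i,j)\ge0$ always holds. At $F=\emptyset$, these inequalities constrain the initial model. The proof in [15] does not treat this case. We assume throughout that
$$R(\emptyset)\ge2\max_iR(\{i\}),\tag{2}$$
which gives both inequalities at $F=\emptyset$. Our arguments for $F\ne\emptyset$ do not use (2).

For $F\ne\emptyset$ we use the classical derivative test [12]. Suppose that $\rho$ is smooth on $[0,1]^N\setminus\{0\}$ and $\rho(\mathbf 1_F)=R(F)$. Integrating over an edge or a two-dimensional face of the cube shows that it suffices to prove
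$$\partial_i\rho\le0\quad\text{and}\quad\partial_i\partial_j\rho\ge0\qquad(i\ne j).\tag{3}$$
For $x$ in this domain, let $t=\sum_kx_kn_k$. For scalars, vectors or matrices $y_k$, let $\bar y=\sum_kx_kn_ky_k/t$. Direct differentiation gives
$$\partial_i\bar y=\frac{n_i}{t}(y_i-\bar y),\qquad \partial_i\frac{\bar y}{t}=\frac{n_i}{t^2}(y_i-2\bar y),\qquad \partial_i\partial_j\frac{\bar y}{t}=\frac{2n_in_j}{t^3}(3\bar y-y_i-y_j).\tag{4}$$

### 2.2 Submodularity Analysis for Quadratic Losses

Let $L(w)=\|w-\nu\|^2+\text{const}$, where the norm comes from any inner product. The local models may have any distributions with finite second moments. Define the bias and the per-sample variance of source $i$ by
$$b_i=\mathbb E\omega_i-\nu,\qquad v_i=n_i\,\mathbb E\|\omega_i-\mathbb E\omega_i\|^2 .$$
By independence,
$$R(F)=\frac{\big\|\sum_{i\in F}n_ib_i\big\|^2+\sum_{i\in F}n_iv_i}{n_F^2}.\tag{5}$$

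**Theorem 1.** *Assume (2) and a quadratic loss. Suppose that $0<v_-\le v_i\le v_+$ and $\|b_i\|\le\zeta$ for all $i$. If*
$$2v_++n\zeta^2\le3v_-,\tag{6}$$
*then $g$ is monotone and submodular.*

*Conversely, let $0<v_-\le v_+$ and $z\ge0$ satisfy $2v_++z>3v_-$. For every large $N$, there are $N$ equally sized isotropic Gaussian sources that obey these bounds with $n\zeta^2=z$ and for which $g$ is not submodular.*

*Proof.* The function $\rho=\|\bar b\|^2+\bar v/t$ interpolates (5). We use (4), the bound $t\le n$, and the inequality $\langle\bar b,b_i-\bar b\rangle\le\|b_i\|^2/4$. They give
$$\frac{t^2}{n_i}\,\partial_i\rho=2t\langle\bar b,b_i-\bar b\rangle+v_i-2\bar v\le\frac{n\zeta^2}{2}+v_+-2v_-\le-\frac{v_-}{2}.$$
Differentiating once more,
$$\frac{t^3}{2n_in_j}\,\partial_i\partial_j\rho=t\Big(\langle b_i,b_j\rangle-2\langle\bar b,b_i+b_j\rangle+3\|\bar b\|^2\Big)+3\bar v-v_i-v_j .$$
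The expression in parentheses equals
$$3\Big\|\bar b-\frac{b_i+b_j}{3}\Big\|^2+\frac{\langle b_i,b_j\rangle-\|b_i\|^2-\|b_j\|^2}{3},$$
which is at least $-\zeta^2$. Hence $\frac{t^3}{2n_in_j}\partial_i\partial_j\rho\ge3v_--2v_+-n\zeta^2\ge0$, and (3) holds. The converse is proved in Sec. 4.1. ∎

In the model of [15], we have $b_i=0$ and $v_i=d\sigma_i^2$. The error formula used there is $2R(F)$, and (6) becomes exactly their condition on the variances.

Theorem 1 also covers the expected gap between population and training loss on the selected sources, which is how that formula arises in [13]. Consider a loss $\ell(w,\xi)=\ell_1(w)-\langle w,s(\xi)\rangle+\ell_2(\xi)$, and let $\hat s_i$ be the sample mean of $s$ at source $i$. The gap of $\omega_i$ alone is $e_i=\mathbb E\langle\omega_i,\hat s_i-\mathbb E\hat s_i\rangle$. If the sources hold independent data and train separately, the gap of $\omega_F$ is
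$$\sum_{i\in F}\frac{n_i}{n_F}\,\mathbb E\langle\omega_F,\hat s_i-\mathbb E\hat s_i\rangle=\sum_{i\in F}\frac{n_i^2}{n_F^2}\,e_i .$$
For equal sizes and identical distributions, this identity is due to Barnes et al. [2, Theorem 4(ii)]. It is (5) with $b_i=0$ and $v_i=n_ie_i$. So on nonempty sets, Theorem 1 applies to the gap whenever the numbers $n_ie_i$ are positive and within a factor $3/2$ of each other, whatever the means of the data.

### 2.3 Submodularity Analysis for Convex Losses

Now let $L:\mathbb R^d\to\mathbb R$ be any convex function, and assume
$$\omega_i\sim\mathcal N(\nu,\Sigma_i/n_i),\qquad \Sigma\preceq\Sigma_i\preceq\kappa\Sigma\quad\text{for some }\Sigma\succ0.\tag{7}$$
Examples of such local models are sample means of Gaussian data and local least-squares estimates with fixed designs and Gaussian noise. The point $\nu$ need not minimize $L$, since Jensen's inequality already gives $R\ge0$.

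Call $\kappa$ *admissible* if $g$ is monotone and submodular for every $N$, all sample sizes, all local models satisfying (7) and every convex $L$, subject to (2). Let $\kappa_d$ be the supremum of the admissible values in dimension $d$. Put
$$\gamma=2\sqrt{d/\pi},\qquad \varepsilon_d=\sqrt{12/\gamma}=(36\pi/d)^{1/4}.$$

**Theorem 2.** *Consider independent Gaussian local models as in (7), and assume (2).*

*(a) Restrict to proportional covariances $\Sigma_i=v_i\Sigma$. In every dimension, $\kappa$ is admissible if and only if $\kappa\le2\sqrt3-2$.*

*(b) For general covariances, $\kappa=1+\frac15d^{-1/4}$ is admissible in every dimension. For all sufficiently large $d$,*
$$1+\varepsilon_d-4\varepsilon_d^2\le\kappa_d\le1+\varepsilon_d .$$

We prove admissibility here and give the counterexamples in Sec. 4.2.

It suffices to treat smooth convex $L$ whose derivatives of every positive order are bounded. Indeed, for large $k$ the functions $L_k(w)=\inf_y\{L(y)+k\|w-y\|\}$ are convex and Lipschitz, and they increase to $L$. Each $L_k$ is a uniform limit of its mollifications, which have the required form. The inequalities on nonempty sets pass to both limits, by uniform and monotone convergence.

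Let $f$ be a smooth convex function of this kind, and let $Z\sim\mathcal N(0,I_d)$. For symmetric matrices $P,Q$, define
$$K=\nabla^2f(Z),\qquad a=\mathbb E\operatorname{tr}K,\qquad H(P,Q)=\mathbb E\big[(PZ)^\top K\,(QZ)\big],\qquad [P]=\sqrt{H(P,P)} .$$
Since $K\succeq0$, the form $H$ is symmetric and positive semidefinite, and $[\,\cdot\,]$ is a seminorm. We write $\|M\|$ for the operator norm and repeatedly use $|\operatorname{tr}(KM)|\le\|M\|\operatorname{tr}K$.

Put $q_Q=Z^\top QZ-\operatorname{tr}Q$. Gaussian integration by parts gives $\mathbb E[\phi(Z)(Z_kZ_l-\delta_{kl})]=\mathbb E\,\partial_{kl}\phi(Z)$. Applying this to the second derivatives of $f$ in two ways yields
$$\mathbb E\sum_{k,l,r,s}\partial_{klrs}f(Z)\,P_{kl}Q_{rs}=H(P,Q)-\mathbb E\operatorname{tr}(KPQ)=\mathbb E\big[\operatorname{tr}(KP)\,q_Q\big].\tag{8}$$

The next lemma reduces (3) to a statement about $H$. Let $C(x)=\bar\Sigma/t$. At $x=\mathbf 1_F$ this is the covariance of $\omega_F$, so $\rho(x)=\mathbb EL(\nu+C(x)^{1/2}Z)-L(\nu)$ interpolates $R$.

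**Lemma 1.** *Fix $x$ and $i\ne j$, and write $\kappa=1+\varepsilon$. Take $f(z)=L(\nu+C(x)^{1/2}z)$, $A_k=\bar\Sigma^{-1/2}\Sigma_k\bar\Sigma^{-1/2}-I$, $P=I-A_i$ and $Q=I-A_j$. Then $\|A_i\|$, $\|A_j\|$ and $\|A_i-A_j\|$ are at most $\varepsilon$, and*
$$\partial_i\rho=-\frac{n_i}{2t}\,\mathbb E\operatorname{tr}(KP),\qquad \frac{4t^2}{n_in_j}\,\partial_i\partial_j\rho\ge(3-6\varepsilon-\varepsilon^2)\,a+H(P,Q).\tag{9}$$

*Proof.* We have $\Sigma\preceq\bar\Sigma\preceq\kappa\Sigma$. Hence $\kappa^{-1}\bar\Sigma\preceq\Sigma_k\preceq\kappa\bar\Sigma$ and $-\varepsilon\bar\Sigma\preceq\Sigma_i-\Sigma_j\preceq\varepsilon\bar\Sigma$. This gives the norm bounds.

By (4),
$$C^{-1/2}(\partial_iC)\,C^{-1/2}=-\frac{n_i}{t}P,\qquad C^{-1/2}(\partial_i\partial_jC)\,C^{-1/2}=\frac{2n_in_j}{t^2}(P+Q-I).$$
The derivative of a Gaussian expectation $\mathbb E\phi$ with respect to the covariance, in a symmetric direction $M$, is $\frac12\mathbb E\operatorname{tr}(M\nabla^2\phi)$ [10]. One application gives the formula for $\partial_i\rho$. A second application, together with (8), gives
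$$\frac{4t^2}{n_in_j}\,\partial_i\partial_j\rho=4\,\mathbb E\operatorname{tr}\big(K(P+Q-I)\big)+H(P,Q)-\mathbb E\operatorname{tr}(KPQ).$$
Finally, $4(P+Q-I)-PQ=3I-3A_i-3A_j-A_iA_j$, and the norm bounds give (9). ∎

If the covariances are not proportional, $H(P,Q)$ can be negative. To control it, we need an upper bound on $[D]$ for symmetric $D$. The direct estimate $[D]^2\le\|D\|^2\,\mathbb E[\operatorname{tr}K\,\|Z\|^2]$ puts a factor of order $d$ in front of $a$. The next lemma reduces this factor to $\gamma+4$. Its idea is that the Gaussian measure reweighted by $\operatorname{tr}K$ still obeys an approximate integration by parts formula. We exploit this with Stein's equation for the absolute value, a standard device in normal approximation [5].

**Lemma 2.** *Let $f$ be smooth and convex with bounded derivatives of every positive order. For every symmetric $D$,*
$$[D]\le\|D\|\Big(\sqrt{(\gamma+4)\,a}+\tfrac52[I]\Big).$$

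*Proof.* By homogeneity, assume $\|D\|\le1$. Put $h=[I]^2$, $\lambda=\sqrt{2/\pi}$ and $\tau=\sqrt{2d}$, so that $\gamma=\tau\lambda$. Let
$$W(D)=\mathbb E\big[\operatorname{tr}K\,|q_D|\big],\qquad Y=\mathbb E\big[\operatorname{tr}K\,\max(q_I,0)\big].$$
Identity (8) gives
$$[D]^2\le a+W(D),\qquad \mathbb E[\operatorname{tr}K\,q_I]=h-a.\tag{10}$$

*Step 1: Stein's equation.* For $y\ge0$, let $\mu(y)=\int_0^\infty e^{-ys-s^2/2}\,ds$. Then $\mu(0)=1/\lambda$ and $\mu>0$. Also $\mu'(y)=y\mu(y)-1$, and differentiating under the integral shows that $-1\le\mu'<0$. Let $\varphi$ be the odd function that equals $1-\lambda\mu$ on $[0,\infty)$. It is continuously differentiable and satisfies
$$|\varphi|\le1,\qquad0\le\varphi'\le\lambda,\qquad |y|=\lambda+y\varphi(y)-\varphi'(y).\tag{11}$$

*Step 2: integration by parts.* Let $u$ be a $C^1$ vector field such that $u$ and its Jacobian $\nabla u$ grow at most polynomially. Then, with $u$ evaluated at $Z$,
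$$\mathbb E\big[\operatorname{tr}K\,(Z^\top u-\operatorname{div}u)\big]=\mathbb E\big[Z^\top Ku-\operatorname{tr}(K\nabla u)\big].$$
Indeed, one Gaussian integration by parts turns each side into $\mathbb E\sum_{k,l}u_l\,\partial_{kkl}f(Z)$.

Take $u=\varphi\,DZ$, where $\varphi$ and $\varphi'$ are evaluated at $q_D/\tau$ from now on. Since $2/\tau=\tau/d$,
$$\nabla u=\varphi D+\frac{\tau}{d}\,\varphi'\,(DZ)(DZ)^\top .$$
Therefore
$$\begin{aligned}\mathbb E\Big[\operatorname{tr}K\Big(q_D\varphi-\frac\tau d\varphi'\|DZ\|^2\Big)\Big]&=\mathbb E[\varphi\,Z^\top KDZ]-\mathbb E[\varphi\operatorname{tr}(KD)]-\frac\tau d\,\mathbb E\big[\varphi'(DZ)^\top K(DZ)\big]\\&\le[I][D]+a.\end{aligned}\tag{12}$$
We bounded the first term by Cauchy–Schwarz and the second by $a$. The third term is nonpositive because $\varphi'\ge0$ and $K\succeq0$.

*Step 3: bounding $W(D)$.* By (11),
$$|q_D|=\gamma+\Big(q_D\varphi-\frac\tau d\varphi'\|DZ\|^2\Big)+\frac\tau d\varphi'\big(\|DZ\|^2-d\big).$$
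The last summand is at most $(\gamma/d)\max(q_I,0)$. Multiply by $\operatorname{tr}K$, take expectations, and use (12):
$$W(D)\le(\gamma+1)a+[I][D]+\frac\gamma dY.\tag{13}$$
By (10), $W(I)=2Y-h+a$. So (13) with $D=I$ reads $(2-\gamma/d)Y\le\gamma a+2h$. Since $\gamma/d\le2/\sqrt\pi<6/5$ and $\gamma^2/d=4/\pi$,
$$\frac\gamma dY\le\frac54\Big(\frac4\pi a+\frac{12}5h\Big)\le2a+3h .$$
Together with (10) and (13), this gives $[D]^2\le(\gamma+4)a+3h+[I][D]$. Completing the square,
$$[D]\le\tfrac12[I]+\sqrt{(\gamma+4)a+\tfrac{13}4h}\le\sqrt{(\gamma+4)a}+\tfrac52[I].\qquad∎$$

*Proof of admissibility in Theorem 2.* Let $\beta=3-6\varepsilon-\varepsilon^2$. All values of $\varepsilon$ used below are less than $1$. Thus $P,Q\succeq0$, and (9) gives $\partial_i\rho\le0$. It remains to prove that $\beta a+H(P,Q)\ge0$.

(a) Here $P$ and $Q$ are nonnegative multiples of $I$, so $H(P,Q)\ge0$. Moreover, $\beta\ge0$ for $\varepsilon\le2\sqrt3-3$, that is, for $\kappa\le2\sqrt3-2$.

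(b) Assume $\varepsilon<2/5$, so that $\beta>0$. Put $S=(P+Q)/2$ and $D=(P-Q)/2$. Then
$$H(P,Q)=[S]^2-[D]^2,\qquad\|S-I\|\le\varepsilon,\qquad\|D\|\le\varepsilon/2 .$$
Let $B=\sqrt{(\gamma+4)a}+\frac52[I]$. Lemma 2 gives $[D]\le\varepsilon B/2$ and $[I]\le[S]+[S-I]\le[S]+\varepsilon B$. The latter bound implies
$$\big(1-\tfrac52\varepsilon\big)B\le\sqrt{(\gamma+4)a}+\tfrac52[S].$$
By Cauchy–Schwarz,
$$[D]^2\le\frac{\varepsilon^2}{(2-5\varepsilon)^2}\Big(\frac{\gamma+4}{\beta}+\frac{25}{4}\Big)\big(\beta a+[S]^2\big).$$
Hence $\beta a+H(P,Q)\ge0$ whenever $\varepsilon<2/5$ and
$$\varepsilon^2\Big(\frac{\gamma+4}{3-6\varepsilon-\varepsilon^2}+\frac{25}{4}\Big)\le(2-5\varepsilon)^2.\tag{14}$$

For $\varepsilon=\frac15d^{-1/4}$, we have $\beta\ge1.76$ and $\varepsilon^2(\gamma+4)<0.21$. The left side of (14) is then below $0.37$, and the right side is at least $1$.

For $\varepsilon=\varepsilon_d-4\varepsilon_d^2$, we use $\varepsilon_d^2\gamma=12$. The left side of (14) is $4-24\varepsilon_d+O(\varepsilon_d^2)$, and the right side is $4-20\varepsilon_d+O(\varepsilon_d^2)$. So (14) holds for all large $d$. ∎

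## 3 Data Source Selection Algorithms

Wherever Theorems 1 and 2 give submodularity, the standard guarantees apply, given exact evaluations of $g$. The greedy algorithm attains the ratio $1-1/e$ under a cardinality constraint [8]. Greedy selection with partial enumeration attains the same ratio when the sources have prices and the server has a budget [11]. Under a cardinality constraint, the form of the error allows us to do better.

### 3.1 Static Data Source Selection

Suppose that the server knows the sample sizes and positive numbers $v_i$. Define
$$V(F)=\frac{\sum_{i\in F}n_iv_i}{n_F^2}.$$
We minimize $V$ by parametric sorting, a known method for objectives that depend on few linear forms [6,9].

- **Breakpoints.** Compute the at most $\binom N2$ points at which two nonparallel lines $\theta\mapsto n_i(v_i-\theta)$ cross. Choose one value of $\theta$ in each resulting open interval.
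- **Sorting.** For each chosen $\theta$, sort the sources by increasing $n_i(v_i-\theta)$.
- **Prefix Selection.** Among the prefixes of sizes $1,\dots,c$ of all these orders, return a set $\hat F$ of least $V$.

**Theorem 3.** *Assume (2), and let $g^*$ be the optimal static value. The algorithm uses $O(N^3\log N)$ arithmetic operations and has the following guarantees.*

*(a) If the loss is quadratic and all $b_i=0$, then $g(\hat F)=g^*$. The same holds for every convex loss in model (7) with $\Sigma_i=v_i\Sigma$. Neither case needs a bound on the variance ratio.*

*(b) If the loss is quadratic and (6) holds, then $g(\hat F)\ge(1-1/N)\,g^*$.*

*(c) In model (7) with a convex loss, general covariances, $c\ge2$ and $\kappa\le c$, run the algorithm with all $v_i=1$. Then*
$$g(\hat F)\ge\Big(1-\frac{\sqrt\kappa-1}{\sqrt c-1}\Big)g^*.$$

*Proof.* We first show that $\hat F$ minimizes $V$ over nonempty feasible sets. Let $F$ be a minimizer, and put $V^*=V(F)$ and $\theta^*=2V^*n_F$. Take an interval whose closure contains $\theta^*$. By continuity, its order is also a sorted order at $\theta^*$. Its prefix $G$ of size $|F|$ therefore satisfies
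$$\sum_{i\in G}n_i(v_i-\theta^*)\le\sum_{i\in F}n_i(v_i-\theta^*)=-V^*n_F^2 .$$
Hence $\sum_{i\in G}n_iv_i\le V^*(2n_Fn_G-n_F^2)\le V^*n_G^2$, so $V(\hat F)\le V(G)\le V^*$.

In model (7), define $\psi(s)=\mathbb EL(\nu+s\Sigma^{1/2}Z)-L(\nu)$. This function is even and convex, so it is nondecreasing for $s\ge0$.

(a) In the two cases, $R=V$ and $R=\psi(\sqrt V)$, respectively.

(b) By (5), $V\le R\le V+\zeta^2$, so $g(\hat F)\ge g^*-\zeta^2$. Condition (6) gives $n\zeta^2\le v_-$. For a source $i$ with the fewest samples, (2) gives
$$g^*\ge g(\{i\})\ge R(\{i\})\ge v_-/n_i\ge Nv_-/n\ge N\zeta^2 .$$

(c) Now $\hat F$ consists of $c$ sources with the most samples. Put $s=n_{\hat F}^{-1/2}$. By Jensen's inequality, increasing the covariance of a Gaussian cannot decrease the expectation of a convex function. Thus $R(\hat F)\le\psi(\sqrt\kappa\,s)$, and $R(F)\ge\psi(s)$ for every nonempty feasible $F$. Some $i\in\hat F$ has $n_i\le n_{\hat F}/c$, so $R(\emptyset)\ge R(\{i\})\ge\psi(\sqrt c\,s)$.

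With $\alpha=(\sqrt\kappa-1)/(\sqrt c-1)$, convexity gives $R(\hat F)\le(1-\alpha)\psi(s)+\alpha R(\emptyset)$. Therefore $g(\hat F)\ge(1-\alpha)(R(\emptyset)-\psi(s))\ge(1-\alpha)g^*$. ∎

For $c\ge3$, the ratio in (b) exceeds $1-1/e$. So does the ratio in (c) for every admissible $\kappa$, because Theorem 2(a) forces $\kappa\le2\sqrt3-2$.

### 3.2 Dynamic Data Source Selection

The dynamic objective of Definition 1 is a sum of separate static objectives. We therefore run the static algorithm on each $\mathcal F_r$, with cardinality bound $\min(c,|\mathcal F_r|)$.

**Approximation Ratio and Time Complexity.** If each round satisfies one case of Theorem 3, the overall ratio is at least the smallest ratio of any round. In particular, the solution is optimal in case (a). The cost is $O(TN^3\log N)$ operations.

## 4 Evaluation of Tightness

Our evaluation is analytic: we prove the converse parts of Theorems 1 and 2. Each of the three main examples has $N=t+2$ sources with one Gaussian sample each, and each local model equals its sample. The set $F$ consists of $t$ identically distributed sources, and $i,j$ are the other two. We take $\nu=0$ and $\delta=1/t$, and show that $\Delta(F;i,j)<0$ for large $t$. The initial model plays no role.

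### 4.1 Results on Quadratic Losses

Give the sources in $F$ bias $0$ and variance $v_-$. Give $i$ and $j$ variance $v_+$ and opposite biases of squared norm $\zeta^2=z/N$. By (5),
$$\Delta(F;i,j)=\frac{v_-}{t}-\frac{2(\zeta^2+tv_-+v_+)}{(t+1)^2}+\frac{tv_-+2v_+}{(t+2)^2}=\frac{2(3v_--2v_+-z)}{t^3}+O(t^{-4}).$$
This is negative for large $t$ when $2v_++z>3v_-$, which completes the proof of Theorem 1. ∎

### 4.2 Results on Convex Losses

**Proportional Covariances.** Let $L(w)=\|w\|$. Give the sources in $F$ covariance $I$, and give $i$ and $j$ covariance $\kappa I$. Put $\chi(s)=\sqrt{1+\kappa s}/(1+s)$. Then
$$\frac{\sqrt t\,\Delta(F;i,j)}{\mathbb E\|Z\|}=\chi(2\delta)-2\chi(\delta)+\chi(0)=\Big(2-\kappa-\frac{\kappa^2}{4}\Big)\delta^2+O(\delta^3).$$
The coefficient of $\delta^2$ is negative for $\kappa>2\sqrt3-2$. This completes the proof of Theorem 2(a). ∎

**General Covariances.** Let $k=\lfloor d/2\rfloor$. Let $w'$ and $w''$ be two disjoint blocks of $k$ coordinates of $w$, and take
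$$L(w)=\max(\|w'\|,\|w''\|).$$
The sources in $F$ have covariance $I$. Source $i$ has a diagonal covariance with entries $\kappa=1+\varepsilon$ on the first block and $1$ elsewhere. Source $j$ is defined in the same way with the second block.

Let $\xi_1,\xi_2$ be independent chi variables with $k$ degrees of freedom and density $p$. Define the even function
$$\Phi(s)=\mathbb E\max\big((1+s)\xi_1,(1-s)\xi_2\big)=\mathbb E\xi_1+\tfrac12\mathbb E\big|\xi_1-\xi_2+s(\xi_1+\xi_2)\big| .$$
The substitution $\xi_1=r(1+y)$, $\xi_2=r(1-y)$ has Jacobian $2r$ and gives
$$\Phi(s)=\mathbb E\xi_1+\frac12\int_{-1}^1|y+s|\,m(y)\,dy,\qquad m(y)=4\int_0^\infty r^2p\big(r(1+y)\big)\,p\big(r(1-y)\big)\,dr .$$
The function $m$ is continuous near $0$. Hence $\Phi(s)=\Phi_0+\frac12\Phi_2s^2+o(s^2)$, where $\Phi_0=\Phi(0)$ and $\Phi_2=m(0)$.

Since $p(r)=r^{k-1}e^{-r^2/2}/(2^{k/2-1}\Gamma(k/2))$, Stirling's formula gives
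$$\Phi_2=\frac{2^{3-k}\,\Gamma(k+\frac12)}{\Gamma(k/2)^2}=\frac{4k}{\sqrt{2\pi}}\big(1+O(1/k)\big).$$
Also,
$$\Phi_0^2\le\mathbb E\max(\xi_1^2,\xi_2^2)=k+\tfrac12\mathbb E|\xi_1^2-\xi_2^2|\le k+\sqrt k .$$
Therefore
$$\Phi_2/\Phi_0\ge\gamma\big(1-O(d^{-1/2})\big).\tag{15}$$

Put $s_1=\sqrt{1+\kappa\delta}$ and $s_2=\sqrt{1+\delta}$. Since $L$ is positively homogeneous, we have $\sqrt t\,R(F)=\Phi_0$ and
$$\sqrt t\,R(F+i)=\sqrt t\,R(F+j)=\frac{s_1+s_2}{2(1+\delta)}\,\Phi\Big(\frac{s_1-s_2}{s_1+s_2}\Big),\qquad \sqrt t\,R(F+i+j)=\frac{\sqrt{1+(\kappa+1)\delta}}{1+2\delta}\,\Phi_0 .$$
The argument of $\Phi$ is $\varepsilon\delta/4+O(\delta^2)$. The two prefactors expand as
$$\frac{s_1+s_2}{2(1+\delta)}=1+\frac{\kappa-3}{4}\,\delta+\frac{11-4\kappa-\kappa^2}{16}\,\delta^2+O(\delta^3),$$
$$\frac{\sqrt{1+(\kappa+1)\delta}}{1+2\delta}=1+\frac{\kappa-3}{2}\,\delta+\frac{23-10\kappa-\kappa^2}{8}\,\delta^2+O(\delta^3).$$
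For fixed $d$ and $t\to\infty$, it follows that
$$\sqrt t\,\Delta(F;i,j)=\frac{\delta^2}{4}\Big(3(1-\varepsilon)\Phi_0-\frac{\varepsilon^2}{4}\Phi_2\Big)+o(\delta^2).$$
Take $\varepsilon=\varepsilon_d$. By (15) and $\varepsilon_d^2\gamma=12$, the expression in parentheses is at most $\Phi_0\big(-3\varepsilon_d+O(d^{-1/2})\big)$. This is negative for large $d$. So $1+\varepsilon_d$ is not admissible, and neither is any larger value. This completes the proof of Theorem 2(b). ∎

**The Remaining Hypotheses.** Neither Gaussianity nor the common mean can simply be dropped from Theorem 2. Take $L(w)=|w|$ and let each local model be one uniform random sign. Sets of sizes $2,3,4$ then have errors $\frac12,\frac12,\frac38$, so $\Delta=-\frac18$ although the sources are identically distributed. If two sources have different means, a suitable linear $L$ violates monotonicity.

## 5 Conclusion

We determined when the value of a set of data sources is guaranteed to be monotone and submodular, for averages of independent local models and an initial model satisfying (2). For quadratic losses, the answer is the exact region $2v_++n\zeta^2\le3v_-$. For all convex losses and Gaussian local models with a common mean, the covariance threshold is $2\sqrt3-2$ in the proportional case and $1+(36\pi/d)^{1/4}+O(d^{-1/2})$ in general. These are worst-case thresholds, so a particular federation may be submodular beyond them. The exact value of $\kappa_d$ for fixed $d\ge2$ remains open, as does multi-round training in which the local models depend on the selected set.
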